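# A RANK-INDEPENDENT ITERATION BOUND FOR SYMMETRIC OPTIMIZATION WITH BOUNDED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear optimization over a symmetric cone of rank $r$. Suppose that some primal-dual optimal pair with zero gap has all its eigenvalues below a known number $\zeta$. We show that $O(\zeta/\sqrt{\varepsilon})$ Nesterov-Todd Newton systems, independently of $r$, yield a pair that satisfies the linear constraints, has normalized duality gap at most $\varepsilon$, and violates the cone constraints by at most $\varepsilon/\zeta$ per eigenvalue on average. The usual bound for splitting methods is $O(\zeta^2/\varepsilon)$, while the usual interior-point bounds contain a factor $\sqrt r$. More generally, known bounds $R_P$ and $R_D$ on the spectral $p$-norm and $q$-norm of the two solutions give $O((R_PR_D/\varepsilon)^{1/(2+1/p+1/q)})$ systems, with the violations measured in the dual norms. The classical $O(\sqrt r\log(1/\varepsilon))$ bound follows from the case $p=q=1$. The main device is to scale by the square root of an estimate of the Nesterov-Todd scaling point.

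**Key words:** *symmetric optimization, wide neighborhood, Jordan algebras, square-root scaling, iteration complexity*

**Mathematics Subject Classification:** *90C51, 90C25*

## 1 Introduction

Symmetric optimization (SO) contains linear optimization (LO), second-order cone optimization and semidefinite optimization as special cases. For a cone of rank $r$, feasible interior-point methods (IPMs) reduce the normalized duality gap from $\mu_0$ to $\varepsilon$ in $O(\sqrt r\log(\mu_0/\varepsilon))$ iterations [7, 18, 21]. Ai and Zhang [1] attained this bound in a wide neighborhood of the central path. Darvay and Takács [5] did so for LO with a square-root neighborhood, and Kheirfam [12] treated SO with the neighborhood

$$\mathcal N(\sqrt\tau,\sqrt\beta):\qquad \big\|\big(\sqrt{\tau\mu}\,e-\sqrt{Q_{x^{1/2}}s}\big)^+\big\|_F\le\sqrt{\beta\tau\mu}.$$

Wide neighborhoods are studied because their observed iteration counts hardly grow with the size of the problem. Yet all these bounds retain the factor $\sqrt r$.

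Infeasible IPMs commonly assume an optimal pair with $x^*+s^*\preceq\zeta e$, and their bounds also grow with $r$ [8]. For LO, Lee and Sidford [13] replace $r$ by the rank of the constraint matrix, up to logarithms. Splitting methods solve one linear system per iteration and avoid the dimension altogether, but their ergodic rate is $O(\zeta^2/\varepsilon)$ [9, 15]. Better trade-offs between size and accuracy are known for particular problems, notably maximum flow [4, 11, 16] and $\ell_\infty$ regression [2].

We prove such a trade-off for all of SO. Let $\|\cdot\|_p$ be the $p$-norm of the eigenvalues, let $p'$ be the conjugate exponent, and let $x^-$ be the negative part of $x$. Suppose that some optimal pair with zero gap satisfies $\|x^*\|_p\le R_P$ and $\|s^*\|_q\le R_D$, where $R_P$ and $R_D$ are known. For $0<\varepsilon\le R_PR_D$, our algorithm finds a pair that satisfies the linear constraints exactly, together with

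$$\langle x,s\rangle\le r\varepsilon,\qquad R_D\|x^-\|_{q'}\le r\varepsilon,\qquad R_P\|s^-\|_{p'}\le r\varepsilon. \tag{1.1}$$

It solves

$$O\Big((R_PR_D/\varepsilon)^{\frac1{2+1/p+1/q}}\Big) \tag{1.2}$$

Newton systems, where the implied constant is absolute (Theorem 4.6). For solutions whose eigenvalues are of order one on average, that is, $R_P=r^{1/p}$ and $R_D=r^{1/q}$, this reads as follows.

| $(p,q)$ | Newton systems |
|---|---|
| $(\infty,\infty)$ | $O(\varepsilon^{-1/2})$ |
| $(1,\infty)$ or $(2,2)$ | $O(r^{1/3}\varepsilon^{-1/3})$ |
| $(1,1)$ | $O(r^{1/2}\varepsilon^{-1/4})$ |

The first line is smaller than both $\sqrt r$ and $1/\varepsilon$ whenever $1/r\ll\varepsilon\ll1$. At $\varepsilon=r^{-1/2}$ it lowers the count from $r^{1/2}$ to $r^{1/4}$. To our knowledge, this is new even for LO. The last line, applied repeatedly with a constant $\varepsilon$, gives the iteration bound of [12]. For general problems at very high accuracy we do not improve that bound.

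Several ingredients come from earlier work. One inner procedure is Peaceman-Rachford splitting [15] applied to the centrality equations. Splitting has been combined with barriers in [14], and first-order methods have been rescaled by barrier Hessians in [22]. The other inner procedure shifts a barrier, in the spirit of [20]. The shape of its potential was suggested by the regularizer that Jiang, Kyng and Zöcklein [10] use for a fixed-point equation in $x-s$. The divergence $H$ below and the approach to centering in Lemma 4.1 are due to Permenter [19]. The new ingredient is the repeated rescaling by the square root of the scaling point, together with the analysis that leads to (1.2).

Section 2 collects the inequalities we need. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 gives applications in which the output is exactly feasible, and Section 6 concludes. Arithmetic is exact throughout.

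## 2 Euclidean Jordan Algebra

Our reference is [6]. Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$. We write $a\preceq g$ when $g-a\in\mathcal K$. Scalar functions act through the spectral decomposition. In particular, $a^+$ and $a^-$ correspond to $\max\{t,0\}$ and $\min\{t,0\}$. We write $\|\cdot\|_F=\|\cdot\|_2$.

Let $L_ag=a\circ g$ and $Q_a=2L_a^2-L_{a^2}$. These operators are self-adjoint. On the Peirce spaces of a Jordan frame of $a$, they act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. The map $Q_a$ sends $\mathcal K$ into $\mathcal K$. For $a,g\in\operatorname{int}\mathcal K$ we have $(Q_ag)^{-1}=Q_{a^{-1}}g^{-1}$ and $Q_{Q_ag}=Q_aQ_gQ_a$. For $a,g\in\mathcal K$,

$$\|Q_{a^{1/2}}g\|_F^2=2\|a\circ g\|_F^2-\langle a^2,g^2\rangle=\|Q_{g^{1/2}}a\|_F^2. \tag{2.1}$$

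Let $a=\sum\lambda_ic_i$ and $g=\sum\nu_jc_j'$ be spectral decompositions. The numbers $\pi_{ij}=\langle c_i,c_j'\rangle$ form a doubly stochastic matrix, and

$$\langle\varphi(a),\psi(g)\rangle=\sum_{i,j}\pi_{ij}\varphi(\lambda_i)\psi(\nu_j) \tag{2.2}$$

for all scalar functions $\varphi,\psi$.

**Lemma 2.1.** *For $1\le p\le\infty$,*
$$\|a^+\|_{p'}=\max\{\langle a,z\rangle: z\in\mathcal K,\ \|z\|_p\le1\}.$$
*Hence $a\mapsto\|a^+\|_{p'}$ is subadditive, positively homogeneous and monotone with respect to $\preceq$.*

*Proof.* By (2.2) and Hölder's inequality, $\langle a,z\rangle\le\langle a^+,z\rangle\le\|a^+\|_{p'}\|z\|_p$. Equality is attained by a suitable $z$ in the frame of $a$. □

The next lemma contains the properties of the square-root scaling.

**Lemma 2.2.** *Let $w\in\operatorname{int}\mathcal K$, $a\in\mathcal J$ and $\alpha>0$.*

(i) $\|Q_{w^{1/4}}a\|_F^2\le\langle a^2,w\rangle$.

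(ii) *If $a\in\mathcal K$, then $(\mathrm{Tr}\,Q_{w^{1/4}}a)^2\le\mathrm{Tr}(a)\,\langle a,w\rangle$.*

(iii) *The element $z=(Q_{w^{1/4}}a-\alpha w)^+$ satisfies $\|z\|_1\le\|a\|_F^2/(4\alpha)$ and $\|z\|_\infty\le\|a\|_\infty^2/(4\alpha)$.*

*Proof.* The arithmetic-geometric mean inequality on each Peirce space gives $\langle a,Q_{w^{1/2}}a\rangle\le\langle a,L_wa\rangle$, which is (i). Since $\mathrm{Tr}\,Q_{w^{1/4}}a=\langle a,w^{1/2}\rangle$, part (ii) follows from (2.2) and the Cauchy-Schwarz inequality.

For (iii), put $h=L_{w^{1/2}}^{-1}Q_{w^{1/4}}a$. The same comparison of means gives $\|h\|_F\le\|a\|_F$. Expanding $(h-2\alpha w^{1/2})^2\succeq0$, we obtain
$$Q_{w^{1/4}}a-\alpha w=w^{1/2}\circ h-\alpha w\preceq h^2/(4\alpha).$$
We also have
$$Q_{w^{1/4}}a-\alpha w\preceq\|a\|_\infty w^{1/2}-\alpha w\preceq\|a\|_\infty^2e/(4\alpha).$$
Both estimates now follow from Lemma 2.1. □

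Let $\delta(t)=t+t^{-1}-2$. For $a,g\in\operatorname{int}\mathcal K$, define

$$H(a,g):=-\langle a-g,a^{-1}-g^{-1}\rangle=\sum_{i,j}\pi_{ij}\,\delta(\lambda_i/\nu_j)=\mathrm{Tr}\,\delta(Q_{g^{-1/2}}a).$$

This function is symmetric and nonnegative. It is unchanged when both arguments are inverted, or when both are mapped by $Q_u$ with $u\in\operatorname{int}\mathcal K$.

**Lemma 2.3.** *Let all the elements below lie in $\operatorname{int}\mathcal K$.*

(i) *If $H(a,g)\le1/2$, then $g/2\preceq a\preceq2g$ and $\|Q_{g^{-1/2}}a-e\|_F^2\le2H(a,g)$.*

(ii) *If $H(g,h)\le1$, then $H(a,h)\le3H(a,g)+2H(g,h)$.*

(iii) $\|(e-a)^+\|_F\le\|(e-g)^+\|_F+\sqrt{H(a,g)}$.

(iv) *If $\bar a$ is the mean of $a_1,\dots,a_N$, then $\bar a^{-1}\preceq\frac1N\sum_ka_k^{-1}$.*

*Proof.* Part (i) holds because $\delta(t)\le1/2$ forces $t\in[1/2,2]$, and $(t-1)^2=t\delta(t)$.

For (ii), scale so that $g=e$. Every eigenvalue $\nu$ of $h$ then has $\delta(\nu)\le1$, so
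$$\delta(\lambda/\nu)\le\delta(\lambda/\nu)+\delta(\lambda\nu)=2\delta(\lambda)+2\delta(\nu)+\delta(\lambda)\delta(\nu)\le3\delta(\lambda)+2\delta(\nu).$$
Sum this with the weights $\pi_{ij}$ of the pair $a,h$.

For (iii), we have
$$(1-\lambda)^+\le(1-\nu)^++(1-\lambda/\nu)^+\le(1-\nu)^++\sqrt{\delta(\lambda/\nu)}.$$
Apply Minkowski's inequality with the weights $\pi_{ij}$.

For (iv), scale so that $\bar a=e$ and average the inequalities $a_k^{-1}\succeq2e-a_k$. □

## 3 SO Problem and the Square-Root Scaling

Let $A:\mathcal J\to\mathbb R^m$ be linear and surjective. Consider

$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\tag{P}$$
$$\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.\tag{D}$$

Put $\mathcal P=\{x:Ax=b\}$ and $\mathcal D=c+\operatorname{range}A^T$. The direction spaces of $\mathcal P$ and $\mathcal D$ are orthogonal complements. We do not require strictly feasible points.

**Assumption 3.1.** Numbers $p,q\in[1,\infty]$ and $R_P,R_D>0$ are given, and there exist $x^*\in\mathcal P\cap\mathcal K$ and $s^*\in\mathcal D\cap\mathcal K$ such that
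$$\langle x^*,s^*\rangle=0,\qquad \|x^*\|_p\le R_P,\qquad \|s^*\|_q\le R_D.$$

By orthogonality,

$$\langle x,s\rangle=\langle x,s^*\rangle+\langle x^*,s\rangle\qquad(x\in\mathcal P,\ s\in\mathcal D). \tag{3.1}$$

Thus the gap is affine on $\mathcal P\times\mathcal D$. The two terms on the right are $\langle c,x\rangle-\mathrm{opt}$ and $\mathrm{opt}-b^Ty$. Under (1.1), Lemma 2.1 shows that each is at least $-r\varepsilon$. Both objective values are therefore within $2r\varepsilon$ of the optimum.

**Newton systems.** By a *Newton system* we mean a linear system with matrix $AQ_uA^T$ for some $u\in\operatorname{int}\mathcal K$. This is the system solved for a Nesterov-Todd (NT) direction with scaling point $u$.

Let $\mathcal P',\mathcal D'$ be translates of $\mathcal P,\mathcal D$, or of their images under $Q_g$ and $Q_{g^{-1}}$ with $g\in\operatorname{int}\mathcal K$. For each $W\in\operatorname{int}\mathcal K$, there is a unique $d$ such that

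$$X:=Q_{W^{1/2}}(e+d)\in\mathcal P',\qquad S:=Q_{W^{-1/2}}(e-d)\in\mathcal D'. \tag{3.2}$$

It is obtained from one Newton system. If $W$ is the NT point of a feasible pair, then $(X,S)$ is the result of a full step along the square-root direction of [5, 12] with target $1$.

If both spaces meet $\operatorname{int}\mathcal K$, there is a unique $V\in\mathcal P'\cap\operatorname{int}\mathcal K$ with $V^{-1}\in\mathcal D'$ [7]. We call it their *center*.

**The scaling.** We measure the quality of $w\in\operatorname{int}\mathcal K$ by

$$\Gamma(w):=\langle x^*,w^{-1}\rangle+\langle s^*,w\rangle.$$

If $(\sqrt\mu\,w,\sqrt\mu\,w^{-1})$ lies on the central path, then $\Gamma(w)=r\sqrt\mu$ by (3.1).

Consider LO with $x_i^*\le\zeta$. A splitting method reaches gap $r\mu$ in a number of steps proportional to the squared norm of the solution divided by $r\mu$. Without scaling, this squared norm can be $r\zeta^2$. After NT scaling it is $\sum(x_i^*/w_i)^2$, which can be of order $r^2\mu$. After scaling by $\sqrt w$, it is
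$$\sum_i(x_i^*)^2/w_i\le\zeta\,\Gamma(w)=\zeta r\sqrt\mu.$$
This suggests $\zeta/\sqrt\mu$ steps. We will show that these steps also produce the next scaling.

The following two inner procedures act on scaled spaces $\hat{\mathcal P},\hat{\mathcal D}$. They take a parameter $n\ge1$ and use $\kappa=1/(4r)$. In both, $\bar x$ and $\bar s$ denote the means of $x_k$ and $s_k$ over $k=0,\dots,N-1$.

**Procedure F (fixed matrix).** Put $N=\lceil4n\rceil$ and $u_0=0$. For $k=0,\dots,N-1$, let
$$x_k=\tfrac12\Big(u_k+\sqrt{u_k^2+4\kappa e}\Big),\qquad s_k=x_k-u_k=\kappa x_k^{-1},$$
and determine $d_k$ and $u_{k+1}$ from

$$x_k+d_k\in\hat{\mathcal P},\qquad s_k-d_k\in\hat{\mathcal D},\qquad u_{k+1}=u_k+2d_k. \tag{3.3}$$

Return $\bar x$, $\tilde x=\bar x+u_N/(2N)$ and $\tilde s=\bar s-u_N/(2N)$.

Procedure F suffices when $p=q=\infty$. Otherwise a few eigenvalues of the solution may be very large, and the matrix has to adapt to them. For $t>0$, let $\xi(t)$ be the positive solution of
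$$\xi-\kappa/\xi=t-1/t.$$
Note that $\xi(1/t)=\kappa/\xi(t)$.

**Procedure S (shifted centering).** Put $N=\lceil64n\rceil$ and $W_0=e$. Let $\mathcal P_0,\mathcal D_0$ be the translates of $\hat{\mathcal P},\hat{\mathcal D}$ that contain $e$. For $k=0,\dots,N-1$:

1. Put $x_k=\xi(W_k)$, $s_k=\xi(W_k^{-1})=\kappa x_k^{-1}$, and
$$\mathcal P_{k+1}=\mathcal P_k+\tfrac18(\hat{\mathcal P}-x_k),\qquad\mathcal D_{k+1}=\mathcal D_k+\tfrac18(\hat{\mathcal D}-s_k).$$
2. Starting with $W=W_k$, solve (3.2) for $\mathcal P_{k+1},\mathcal D_{k+1}$. While $\|d\|_F>1/25$, make the update
$$W\leftarrow Q_{W^{1/2}}\Big(td+\sqrt{e+t^2d^2}\Big),\qquad t=\frac1{2+\|d\|_F^2}, \tag{3.4}$$
and solve (3.2) again. Call the final point $W_{k+1}$.

With $(X,S)$ taken from the last system solved, return $\bar x$, $\tilde x=\bar x+8(X-e)/N$ and $\tilde s=\bar s+8(S-e)/N$.

By construction, both procedures return $\tilde x\in\hat{\mathcal P}$ and $\tilde s\in\hat{\mathcal D}$.

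**Algorithm 1**

- **Step 1.** Put $\mu_0=R_PR_D$, $w^0=\sqrt{R_P/R_D}\,e$ and $j=0$. Let $x^0$ and $s^0$ be the elements of least Frobenius norm in $\mathcal P$ and $\mathcal D$.
- **Step 2.** If $8\mu_j\le\varepsilon$, return $(x^j,s^j)$.
- **Step 3.** Put $w=w^j$, $\mu=\mu_{j+1}=\mu_j/4$, and
$$n=\Big(\frac{4R_PR_D}{\mu}\Big)^{\frac1{2+1/p+1/q}},\qquad\alpha_P=\Big(\frac{8r\sqrt\mu\,R_P}{n^{1+1/p}}\Big)^{1/2},\qquad\alpha_D=\Big(\frac{8r\sqrt\mu\,R_D}{n^{1+1/q}}\Big)^{1/2}.$$
Define $G_P=\alpha_PQ_{w^{1/4}}$ and $G_D=\alpha_DQ_{w^{-1/4}}$.
- **Step 4.** Apply Procedure F if $p=q=\infty$, and Procedure S otherwise, to $\hat{\mathcal P}=G_P^{-1}\mathcal P$ and $\hat{\mathcal D}=G_D^{-1}\mathcal D$.
- **Step 5.** Put
$$w^{j+1}=\frac{G_P\bar x}{\sqrt\mu},\qquad x^{j+1}=\tfrac18x^j+\tfrac78G_P\tilde x,\qquad s^{j+1}=\tfrac18s^j+\tfrac78G_D\tilde s.$$
Increase $j$ by one and go to Step 2.

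The parameters satisfy $\alpha_P\alpha_D=4r\mu$. Apart from the solves, each Newton system is accompanied by a constant number of spectral decompositions and applications of $A$, $A^T$ and quadratic representations.

## 4 Analysis of the Algorithm

We first study the centering loop.

**Lemma 4.1.** *Suppose that $\mathcal P',\mathcal D'$ have center $V$. Started at $W$, the loop (3.4) solves at most $1+2502\,H(W,V)$ Newton systems. At termination, $X,S\in\operatorname{int}\mathcal K$ and*
$$H(W,V)\le\tfrac1{144},\qquad H(X,V)\le\tfrac1{50},\qquad H(S,V^{-1})\le\tfrac1{50}.$$

*Proof.* Put $\omega=Q_{W^{-1/2}}V$ and $h=H(W,V)$. Orthogonality gives $\langle e+d-\omega,e-d-\omega^{-1}\rangle=0$. Since $(t-1/t)^2=\delta(t)^2+4\delta(t)$, we have $\|\omega-\omega^{-1}\|_F\le h+2\sqrt h$. Hence

$$\|d\|_F^2+h=\langle d,\omega-\omega^{-1}\rangle\le\|d\|_F\big(h+2\sqrt h\big). \tag{4.1}$$

The inverse of $\sqrt{e+t^2d^2}+td$ is $\sqrt{e+t^2d^2}-td$, and $\omega+\omega^{-1}\preceq(h+2)e$. After an update, the divergence is therefore

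$$\begin{aligned}h_{\rm new}&=h-t\langle d,\omega-\omega^{-1}\rangle+\big\langle\omega+\omega^{-1},\sqrt{e+t^2d^2}-e\big\rangle\\&\le h-t(\|d\|_F^2+h)+\tfrac12t^2\|d\|_F^2(h+2)\\&\le h-\tfrac t2\|d\|_F^2.\end{aligned}$$

When $\|d\|_F>1/25$, the decrease exceeds $1/2502$. This proves the count.

When $\|d\|_F\le1/25$, inequality (4.1) gives $\sqrt h\le2\|d\|_F/(1-\|d\|_F)\le1/12$. Moreover, $H(X,W)=\mathrm{Tr}\,\delta(e+d)\le1/600$. By Lemma 2.3(ii),
$$H(X,V)\le\tfrac3{600}+\tfrac2{144}\le\tfrac1{50}.$$
The estimate for $S$ is the same. □

Define $\vartheta$ by $\vartheta(1)=0$ and $\vartheta'(t)=\xi(t)/t^2-\xi(1/t)$. Put $\Theta(V)=\mathrm{Tr}\,\vartheta(V)$ and
$$B(V,W)=\Theta(V)-\Theta(W)+\langle V-W,\xi(W^{-1})\rangle+\langle V^{-1}-W^{-1},\xi(W)\rangle.$$
The last estimate of the next lemma shows that $\Theta$ controls a one-sided Frobenius measure of the kind used in [12].

**Lemma 4.2.** *For $V,W\in\operatorname{int}\mathcal K$, we have $\xi(W)\preceq2W$, $0\le B(V,W)\le2H(V,W)$, and*
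$$\Theta(V)\ge\tfrac12\|(e-V)^+\|_F^2+\tfrac12\|(e-V^{-1})^+\|_F^2.$$

*Proof.* For $t\le1$,
$$\frac{\xi}{\sqrt\kappa}-\frac{\sqrt\kappa}{\xi}=\frac{t-1/t}{\sqrt\kappa}\le t-\frac1t,$$
so $\xi(t)\le\sqrt\kappa\,t\le t/2$. The derivative is $\xi'=(1+t^{-2})/(1+\kappa/\xi^2)$. It lies in $(0,1]$ for $t\le1$ and in $(0,2]$ for $t\ge1$. In particular, $\xi(t)\le2t$ for all $t>0$.

By (2.2), it suffices to bound $B$ for scalars $v,w$. We have $B(w,w)=0$ and
$$\partial_vB(v,w)=\frac{\xi(v)-\xi(w)}{v^2}+\xi(1/w)-\xi(1/v).$$
This has the sign of $v-w$. Its absolute value is at most $2|1/w-w/v^2|=2|\partial_v\delta(v/w)|$. Integration gives $0\le B(v,w)\le2\delta(v/w)$.

For $t\ge1$,
$$\vartheta'(t)=(1-t^{-2})\Big(\frac1t-\xi(1/t)\Big)\ge\frac{1-t^{-2}}{2t}\ge\frac{1-1/t}{t^2}.$$
Thus $\vartheta(t)\ge\frac12(1-1/t)^2$. Differentiation shows that $\vartheta(1/t)=\vartheta(t)$, and the last claim follows. □

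In the next two lemmas, $\hat x\in\hat{\mathcal P}\cap\mathcal K$ and $\hat s\in\hat{\mathcal D}\cap\mathcal K$ satisfy $\langle\hat x,\hat s\rangle=0$. We write $\gamma_k=\langle x_k,\hat s\rangle+\langle\hat x,s_k\rangle\ge0$, and $\bar\gamma$ for the mean of these numbers. Since $\langle x_k,s_k\rangle=r\kappa=1/4$,

$$\langle x_k-\hat x,s_k-\hat s\rangle=\tfrac14-\gamma_k. \tag{4.2}$$

Put $f=(\bar x-\tilde x)^+$ and $g=(\kappa\bar x^{-1}-\tilde s)^+$. The estimates we need are

$$\langle\bar x,\hat s\rangle+\kappa\langle\hat x,\bar x^{-1}\rangle\le1,\qquad\langle\tilde x,\tilde s\rangle\le1,\qquad\|f\|_F^2,\ \|g\|_F^2\le1/n, \tag{4.3}$$

$$\|f\|_\infty,\ \|g\|_\infty\le1/n. \tag{4.4}$$

Lemma 2.3(iv) gives $\kappa\bar x^{-1}\preceq\bar s$. The first estimate therefore follows from $\bar\gamma\le1$. By Lemma 2.1, we may also replace $g$ by $(\bar s-\tilde s)^+$ in the proofs.

**Lemma 4.3.** *If $\|\hat x\|_F^2\le n$ and $\|\hat s\|_F^2\le n$, then the output of Procedure F satisfies (4.3).*

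*Proof.* Put $\hat u=\hat x-\hat s$. Expanding $\langle x_k+d_k-\hat x,s_k-d_k-\hat s\rangle=0$ gives

$$\|u_{k+1}-\hat u\|_F^2=\|u_k-\hat u\|_F^2+4\langle x_k-\hat x,s_k-\hat s\rangle. \tag{4.5}$$

Summing and using (4.2), we obtain

$$\|u_N-\hat u\|_F^2+4N\bar\gamma=\|\hat u\|_F^2+N. \tag{4.6}$$

Here $\|\hat u\|_F^2\le2n\le N/2$. Hence $\bar\gamma\le3/8$ and
$$\|u_N\|_F\le\sqrt{N/2}+\sqrt{3N/2}\le2\sqrt N.$$
This gives $\|f\|_F^2,\|g\|_F^2\le1/N$. Finally, (3.1) and (4.6) give
$$\langle\tilde x,\tilde s\rangle=\bar\gamma-\frac{\langle u_N,\hat u\rangle}{2N}=\frac14-\frac{\|u_N\|_F^2}{4N}\le1.\qquad\square$$

**Lemma 4.4.** *Suppose that*

$$\max\{\langle\hat x,z\rangle,\langle\hat s,z\rangle\}\le\sqrt n\,\|z\|_F+n\|z\|_\infty\qquad\text{for all }z\in\mathcal K. \tag{4.7}$$

*Then Procedure S solves $O(n)$ Newton systems, and its output satisfies (4.3) and (4.4).*

*Proof.* We first show by induction that $\mathcal P_k,\mathcal D_k$ have a center $V_k$ with $H(W_k,V_k)\le1/144$. This holds for $k=0$ with $V_0=e$. If it holds for $k$, Lemmas 2.3(i) and 4.2 give $x_k\preceq4V_k$ and $s_k\preceq4V_k^{-1}$. Thus
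$$V_k+\tfrac18(\hat x-x_k)\in\mathcal P_{k+1},\qquad V_k^{-1}+\tfrac18(\hat s-s_k)\in\mathcal D_{k+1}$$
lie in $\operatorname{int}\mathcal K$. So $V_{k+1}$ exists, and Lemma 4.1 completes the induction.

Put $h_k=H(V_{k+1},V_k)$. By Lemma 2.3(ii),

$$H(V_{k+1},W_k)\le3h_k+\tfrac1{72}. \tag{4.8}$$

*Decrease of a potential.* Define
$$\Psi_k=\Theta(V_k)+\langle V_k-e,\hat s\rangle+\langle V_k^{-1}-e,\hat x\rangle,$$
so that $\Psi_0=0$. Let $\Delta=V_{k+1}-V_k$ and $\Delta'=V_{k+1}^{-1}-V_k^{-1}$. The elements $\Delta-\frac18(\hat x-x_k)$ and $\Delta'-\frac18(\hat s-s_k)$ are orthogonal, and $\langle\Delta,\Delta'\rangle=-h_k$. By (4.2),
$$\langle\Delta,\hat s-s_k\rangle+\langle\Delta',\hat x-x_k\rangle=-8h_k+\tfrac18\big(\tfrac14-\gamma_k\big).$$
Using Lemma 4.2 and (4.8), we get
$$\begin{aligned}\Psi_{k+1}-\Psi_k&=B(V_{k+1},W_k)-B(V_k,W_k)-8h_k+\tfrac18\big(\tfrac14-\gamma_k\big)\\&\le-2h_k+\tfrac1{16}-\tfrac18\gamma_k.\end{aligned}$$
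Summation yields

$$\Psi_N+2\sum_kh_k+\frac N8\bar\gamma\le\frac N{16}. \tag{4.9}$$

*A lower bound on the potential.* Write $V=V_N$, $z=(e-V)^+$, $z'=(e-V^{-1})^+$, and
$$M=\langle(V-e)^+,\hat s\rangle+\langle(V^{-1}-e)^+,\hat x\rangle\ge0.$$
Then $\Psi_N=\Theta(V)+M-\langle z,\hat s\rangle-\langle z',\hat x\rangle$. Since $\|z\|_\infty\le1$, assumption (4.7) gives $\langle z,\hat s\rangle\le\frac14\|z\|_F^2+2n$. The analogous bound holds for $\langle z',\hat x\rangle$. Lemma 4.2, (4.9) and $4n\le N/16$ now imply

$$\tfrac14\big(\|z\|_F^2+\|z'\|_F^2\big)+M+2\sum_kh_k+\frac N8\bar\gamma\le\frac N8. \tag{4.10}$$

All terms on the left are nonnegative. In particular, $\bar\gamma\le1$ and $\sum h_k\le N/16$. By (4.8) and Lemma 4.1, the total number of Newton systems is $O(N)=O(n)$.

*The bounds on $f$ and $g$.* Lemmas 2.3(iii) and 4.1, together with (4.10), give
$$\|(e-X)^+\|_F\le\sqrt{N/2}+\sqrt{1/50}\le\sqrt N.$$
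Also $\|(e-X)^+\|_\infty\le1$, because $X\in\mathcal K$. Since $f=8(e-X)^+/N$, we obtain $\|f\|_F^2\le64/N\le1/n$ and $\|f\|_\infty\le8/N\le1/n$. The same argument applies to $g$.

*The gap.* Taking $z=\hat s$ in (4.7) shows that $\|\hat s\|_F\le2n$. We have
$$0\preceq Q_{\hat s^{1/2}}V\preceq\hat s+Q_{\hat s^{1/2}}(V-e)^+.$$
On $\mathcal K$, the Frobenius norm is monotone and is at most the trace. By (2.1),
$$\|Q_{V^{1/2}}\hat s\|_F\le2n+\langle(V-e)^+,\hat s\rangle.$$
Adding the corresponding bound for $\hat x$ gives
$$\|Q_{V^{1/2}}\hat s\|_F+\|Q_{V^{-1/2}}\hat x\|_F\le4n+M\le N/4.$$
By Lemmas 2.3(i) and 4.1, both $\|Q_{V^{-1/2}}X-e\|_F$ and $\|Q_{V^{1/2}}S-e\|_F$ are at most $1/5$. Consequently,
$$\langle X-V,\hat s\rangle+\langle S-V^{-1},\hat x\rangle\le N/20.$$
Finally, (3.1), (4.9) and $\Theta(V)\ge0$ give
$$\langle\tilde x,\tilde s\rangle=\bar\gamma+\frac8N\big(\langle X-e,\hat s\rangle+\langle S-e,\hat x\rangle\big)\le\bar\gamma+\frac8N\Psi_N+\frac25\le\frac9{10}.\qquad\square$$

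The next lemma shows that each stage of Algorithm 1 supplies the scaling that the following stage needs.

**Lemma 4.5.** *Under Assumption 3.1, each stage of Algorithm 1 solves $O(n)$ Newton systems. For every $j$, we have $x^j\in\mathcal P$, $s^j\in\mathcal D$, and*

$$\Gamma(w^j)\le4r\sqrt{\mu_j},\qquad\langle x^j,s^j\rangle\le8r\mu_j, \tag{4.11}$$

$$R_D\big\|\big(\tfrac12\sqrt{\mu_j}\,w^j-x^j\big)^+\big\|_{q'}\le8r\mu_j,\qquad R_P\big\|\big(\tfrac12\sqrt{\mu_j}\,(w^j)^{-1}-s^j\big)^+\big\|_{p'}\le8r\mu_j. \tag{4.12}$$

*Proof.* Membership in $\mathcal P$ and $\mathcal D$ holds by construction.

Let $j=0$. From $\mathrm{Tr}\,x^*\le rR_P$ and $\mathrm{Tr}\,s^*\le rR_D$ we get $\Gamma(w^0)\le2r\sqrt{\mu_0}$. Since $x^0\in\operatorname{range}A^T$ and $s^0\in\ker A$, their gap is zero. Moreover,
$$\|x^0\|_1\le\sqrt r\,\|x^*\|_F\le rR_P,$$
so the first expression in (4.12) is at most $\frac32r\mu_0$. The second is treated in the same way.

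Assume the claims for $j$, and use the notation of Step 3. Then $\Gamma(w)\le8r\sqrt\mu$. Put $\hat x=G_P^{-1}x^*$ and $\hat s=G_D^{-1}s^*$.

*The hypotheses of the inner procedures.* Let $t=R_Pn^{-1/p}$, and write $x^*=a_1+a_2$ with $a_1=(x^*-te)^+$. Then $0\preceq a_2\preceq te$ and $\mathrm{Tr}\,a_1\le nt$. For finite $p$, the trace bound follows from $(\lambda-t)^+\le\lambda^p/t^{p-1}$. For $p=\infty$, we have $a_1=0$.

Lemma 2.2(i) and (ii), applied with $w^{-1}$, give
$$\|G_P^{-1}a_2\|_F^2\le\frac{t\,\Gamma(w)}{\alpha_P^2}\le n,\qquad(\mathrm{Tr}\,G_P^{-1}a_1)^2\le\frac{nt\,\Gamma(w)}{\alpha_P^2}\le n^2.$$
The element $\hat s$ has a decomposition of the same kind, so (4.7) holds. If $p=q=\infty$, the hypothesis of Lemma 4.3 holds as well.

Thus the stage solves $O(n)$ systems and its output satisfies (4.3). Unless $p=q=\infty$, it also satisfies (4.4).

*Proof of (4.11).* Since $\alpha_P\alpha_D=4r\mu$,
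$$G_P\bar x=\sqrt\mu\,w^{j+1},\qquad G_D(\kappa\bar x^{-1})=\sqrt\mu\,(w^{j+1})^{-1}.$$
The first estimate in (4.3) becomes $\sqrt\mu\,\Gamma(w^{j+1})\le4r\mu$. The second, together with (3.1), gives
$$\langle x^{j+1},s^{j+1}\rangle\le\tfrac18\cdot32r\mu+\tfrac78\cdot4r\mu\le8r\mu.$$

*Proof of (4.12).* Using $\sqrt\mu=\frac12\sqrt{\mu_j}$, we have

$$\begin{aligned}\tfrac12\sqrt\mu\,w^{j+1}-x^{j+1}&\preceq\tfrac78G_P(\bar x-\tilde x)-\tfrac18x^j\\&\preceq\big(G_Pf-\tfrac18\sqrt\mu\,w\big)+\tfrac18\big(\tfrac12\sqrt{\mu_j}\,w^j-x^j\big).\end{aligned}\tag{4.13}$$

Let $z=(G_Pf-\frac18\sqrt\mu\,w)^+$. Lemma 2.2(iii) gives
$$\|z\|_1\le\frac{2\alpha_P^2}{\sqrt\mu\,n},\qquad\|z\|_\infty\le\frac{2\alpha_P^2}{\sqrt\mu\,n^2}.$$
The second bound uses (4.4), and it is not needed when $q=\infty$. Hence
$$\|z\|_{q'}\le\|z\|_1^{1-1/q}\|z\|_\infty^{1/q}\le\frac{2\alpha_P^2}{\sqrt\mu\,n^{1+1/q}}=\frac{4r\mu}{R_D}.$$
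By Lemma 2.1 and (4.13), the first expression in (4.12) at index $j+1$ is at most $4r\mu+\frac18\cdot32r\mu=8r\mu$. The dual estimate follows in the same way, with $w^{-1}$ and $g$ in place of $w$ and $f$. □

We can now prove the main result.

**Theorem 4.6.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le R_PR_D$. Algorithm 1 returns $x\in\mathcal P$ and $s\in\mathcal D$ satisfying (1.1) after*
$$O\Big((R_PR_D/\varepsilon)^{\frac1{2+1/p+1/q}}\Big)$$
*Newton systems, where the implied constant is absolute. If $p=q=\infty$, it solves at most $91\sqrt{R_PR_D/\varepsilon}$ systems, and these involve only $O(\log(2R_PR_D/\varepsilon))$ different matrices.*

*Proof.* Let $J$ be the final index. Then $8\mu_J\le\varepsilon$ and $4^J<32R_PR_D/\varepsilon$. Since $w^J\in\operatorname{int}\mathcal K$, Lemmas 2.1 and 4.5 give (1.1).

The parameter $n$ grows by a factor of at least $\sqrt2$ from one stage to the next. The total cost is therefore bounded by a constant times its last value, which proves the general bound.

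If $p=q=\infty$, the stage that produces $x^j$ has $n=2^{j+1}$. It solves $2^{j+3}$ systems, all with the matrix $AQ_{w^{1/2}}A^T$. Including Step 1, the total is at most $2^{J+4}<91\sqrt{R_PR_D/\varepsilon}$. □

## 5 Applications

### 5.1 Strictly feasible points

If the bound is imposed on a central point instead of an optimal one, the same scaling gives strict feasibility at the price of a logarithm. Suppose that (P) and (D) are strictly feasible, with central path $(x(\mu),s(\mu))$.

**Theorem 5.1.** *Suppose that $\rho^{-1}w^0\preceq x(\mu)/\sqrt\mu\preceq\rho\,w^0$ for known $w^0\in\operatorname{int}\mathcal K$ and $\rho\ge1$. Then $O(\rho\log(2r\rho))$ Newton systems suffice to find a strictly feasible pair $(x,s)$ such that all eigenvalues of $Q_{x^{1/2}}s$ lie in $[\frac{15}{16}\mu,\mu]$.*

*Proof.* Scale so that $\mu=1$ and $w^0=e$, and put $\omega=x(1)$. Let $w\in\operatorname{int}\mathcal K$, and let $\lambda_i$ and $\nu_j$ be the eigenvalues of $w$ and $\omega$. Lemma 2.2(i) and (2.2) give
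$$\|Q_{w^{-1/4}}(w-\omega)\|_F^2\le\langle(w-\omega)^2,w^{-1}\rangle=\sum_{i,j}\pi_{ij}\,\nu_j\,\delta(\lambda_i/\nu_j)\le\rho H(w,\omega).$$
The same bound holds for $\|Q_{w^{1/4}}(w^{-1}-\omega^{-1})\|_F^2$.

Run $N=\lceil2\rho\rceil$ steps of the iteration of Procedure F on $Q_{w^{-1/4}}\mathcal P$ and $Q_{w^{1/4}}\mathcal D$, now with $\kappa=1$ and $u_0=w^{1/2}-w^{-1/2}$. Identity (4.5) uses only orthogonality, so it applies with $\hat x=Q_{w^{-1/4}}\omega$ and $\hat s=\hat x^{-1}$. It gives
$$4\sum_kH(x_k,\hat x)\le\|u_0-\hat u\|_F^2\le4\rho H(w,\omega).$$
By Lemma 2.3(iv), replacing $w$ with $Q_{w^{1/4}}\bar x$ at least halves $H(w,\omega)$.

Initially $H(e,\omega)\le r\rho$. After $\lceil\log_2(100r\rho)\rceil$ rounds, we have $H(w,\omega)\le1/100$. Now solve (3.2) for $\mathcal P,\mathcal D$ at $W=w$. By (4.1), $\|d\|_F\le1/4$. The pair $(X,S)$ is strictly feasible, and $Q_{X^{1/2}}S$ has the eigenvalues of $e-d^2$, by the scaling invariance in [21, Proposition 21]. □

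In particular, suppose that $x(\mu)$ changes by at most a known factor $\rho$, in the order $\preceq$, whenever $\mu$ is halved. Then the factor $\sqrt r$ in the cost of following the path can be replaced by $\rho\log(2r\rho)$.

### 5.2 The classical bound

Call a strictly feasible pair *$\gamma$-central* if $\lambda_{\min}(Q_{x^{1/2}}s)\ge\gamma\langle x,s\rangle/r$. Points of $\mathcal N(\sqrt\tau,\sqrt\beta)$ are $(1-\sqrt\beta)^2\tau$-central, and $\tau$-central points belong to this neighborhood.

**Corollary 5.2.** *From a $\gamma$-central pair, $O(\gamma^{-1/4}\sqrt r)$ Newton systems yield a $\frac1{80}$-central pair whose gap is at most $2/5$ of the original gap.*

*Proof.* After NT scaling and normalization, the pair is $(v,v)$ with $\|v\|_F^2=r$ and $v\succeq\sqrt\gamma\,e$. By (3.1), $\langle v,x^*+s^*\rangle=r$. Thus Assumption 3.1 holds with $p=q=1$ and $R_P=R_D=r/\sqrt\gamma$.

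Run Algorithm 1 with $\varepsilon=1/4$, and let $x,s,w$ and $\mu\le1/32$ be its final values. By (4.12),
$$x+8\mu v\succeq\tfrac12\sqrt\mu\,w,\qquad s+8\mu v\succeq\tfrac12\sqrt\mu\,w^{-1}.$$
Dividing the two left-hand sides by $1+8\mu$ gives a strictly feasible pair $(x',s')$. Its normalized gap is at most $16\mu/(1+8\mu)\le2/5$. Since inversion reverses the order,
$$\lambda_{\min}(Q_{x'^{1/2}}s')\ge\frac{\mu}{4(1+8\mu)^2}.$$
The ratio of this bound to the gap bound is $1/(64(1+8\mu))\ge1/80$. □

Repeating this step gives $O(\sqrt r\log(\mu_0/\varepsilon))$ systems for fixed $\gamma$.

### 5.3 Regression over a spectral box

Let $\mathcal J_1,\mathcal J_2$ have ranks $r_1,r_2$. Let $T:\mathcal J_1\to\mathcal J_2$ be linear, with both $T$ and $T^T$ nonexpansive in $\|\cdot\|_\infty$. For $\|a\|_\infty,\|h\|_\infty\le1$, consider

$$\min\{\langle a,u\rangle+\|Tu-h\|_1:\ \|u\|_\infty\le1\}. \tag{5.1}$$

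For vectors, the condition on $T$ bounds its absolute row and column sums. Smoothing [17] reaches additive error $\varepsilon(r_1+r_2)$ in $O(1/\varepsilon)$ first-order iterations.

**Corollary 5.3.** *For $0<\varepsilon\le1$, a feasible point of (5.1) with additive error at most $\varepsilon(r_1+r_2)$ can be found with $O(\varepsilon^{-1/2})$ Newton systems.*

*Proof.* Put $z=Tu-h$. Minimizing $\langle a,u\rangle+\mathrm{Tr}\,t$ over $u\in\mathcal J_1$ and $t\in\mathcal J_2$, subject to
$$s=(e-u,\ e+u,\ t-z,\ t+z)\succeq0,$$
is a problem of the form (D) with $r=2(r_1+r_2)$. The primal constraints are $x_3+x_4=e$ and $x_2-x_1=a+T^T(x_3-x_4)$. Both problems are strictly feasible.

At an optimum we may take $t=|z|$, and we may replace $x_2$ and $-x_1$ by the positive and negative parts of $x_2-x_1$. So Assumption 3.1 holds with $p=q=\infty$, $R_P=2$ and $R_D=4$.

Apply Theorem 4.6 with accuracy $\varepsilon'=\varepsilon/6$. Pairing $s_3$ and $s_4$ with the idempotents of $z$ gives
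$$\|z\|_1\le\mathrm{Tr}\,t+\|s_3^-\|_1+\|s_4^-\|_1.$$
Clipping the eigenvalues of $u$ to $[-1,1]$ moves $u$ by $\|s_1^-\|_1+\|s_2^-\|_1$ in the trace norm. The objective of (5.1) is $2$-Lipschitz in that norm. The final error is therefore at most $2r\varepsilon'+2\|s^-\|_1\le3r\varepsilon'$. □

### 5.4 Maximum flow

**Corollary 5.4.** *Consider a connected directed network with $E$ arcs and positive integer capacities at most $U$. For $0<\Delta\le EU$, a feasible flow within $\Delta$ of the maximum value can be computed with $O(\sqrt{EU/\Delta})$ Laplacian systems. A maximum flow can be computed with $O((EU)^{1/3})$ Laplacian systems and $O((EU)^{1/3})$ augmenting paths.*

*Proof.* Take the arc flows and the capacity slacks as variables, so that $r=2E$. After the capacity rows are eliminated, a Newton system is a weighted Laplacian system. Primal feasible points are bounded by $U$, and a minimum cut gives optimal dual slacks in $\{0,1\}$.

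Apply Theorem 4.6 with $p=q=\infty$, $R_P=U$, $R_D=1$ and $r\varepsilon=\Delta/3$. The resulting flow satisfies conservation, is within $2\Delta/3$ of the optimal value, and violates the bounds by at most $\Delta/3$ in total.

Decompose this flow conformally into paths and cycles. For each violated bound in turn, remove as much of the paths and cycles through that arc as is needed. This restores feasibility and loses at most $\Delta/3$ in value.

For the last claim, take $\Delta=(EU)^{1/3}$, round to an integral flow of no smaller value, and augment. □

The count $(EU)^{1/3}$ agrees, up to subpolynomial factors, with that of Kathuria, Liu and Sidford [11], whose iterations solve nonlinear flow problems. Here it follows from a general theorem about SO, with linear systems only. It does not improve the almost-linear running time of [3].

## 6 Concluding Remarks

Under the boundedness assumption customary for infeasible IPMs, $O(\zeta/\sqrt\varepsilon)$ Newton systems reach the accuracy (1.1) over every symmetric cone, whatever its rank. This bound and the classical $\sqrt r$ bound are the two ends of the family (1.2). The position within the family depends on the norms in which the solutions are bounded.

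We have not optimized the constants, carried out numerical tests or proved lower bounds. It remains to be seen whether $R_P$ and $R_D$ can be estimated during the run at no extra cost, and whether the square-root scaling has an analogue for nonsymmetric cones.
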